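# Partial K-means with M outliers: how many clusters is the duality gap worth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial Min-Sum-of-Square Clustering (PMSSC) forms $K$ clusters after removing $M$ outliers. Lagrangian relaxation and column generation replace the outlier budget by a price, and the resulting bounds can be smaller than the optimum by an arbitrary factor. We ask how many additional clusters are needed to reach the Lagrangian bound, with no loss in cost and no additional outlier. The worst-case answer is exactly one on the line, $\Theta(K^{1-1/L})$ in fixed dimension $L$, and $(1/2+o(1))K$ in unrestricted dimension. On the line, the Lagrangian bound equals the linear relaxation of the extended formulation of Dupin and Nielsen, which therefore lies between the optima for $K+1$ and $K$ clusters. The proof gives a near-linear time algorithm for weighted 1D instances, returning $K+1$ clusters and $M$ outliers at a cost of at most $1+\varepsilon$ times the optimum for $K$ clusters.

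**Keywords:** Clustering; $K$-means; Outliers; Column Generation; Lagrangian Relaxation; Duality Gap; Complexity

## 1 Introduction

Dupin and Nielsen [9] study PMSSC, the variant of $K$-means in which $M$ of the $N$ points may be discarded. In any dimension, they extend the column generation approach of [2], which provides a linear programming (LP) bound. For unweighted one-dimensional (1D) instances, they give a dynamic program running in $O(KN^2(1+M))$ time. Yu and Jin [15] have since proven that weighted 1D instances are also polynomial, with an $O(N^4)$ computation of cluster costs followed by a dynamic program.

The quality of the LP bound is not analyzed in [9]. Its pricing problem sees the outlier budget only through dual variables, and relaxations of this kind have unbounded gaps [14]. The usual remedy is to allow more outliers or more clusters while also losing a factor in cost [5,6,10,14].

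This paper measures the gap in clusters alone: *how many clusters must be added to obtain a solution with $M$ outliers that costs no more than the bound?* Equivalently, how far is the trade-off curve between cost and outliers from being convex? To our knowledge, this question has not been considered. We answer it exactly in 1D, up to constant factors in each fixed dimension, and asymptotically in unrestricted dimension.

Section 2 defines the bounds. Section 3 treats 1D instances, and Section 4 derives the near-linear algorithm. Section 5 treats higher dimensions. Section 6 discusses earlier work and extensions, and Section 7 concludes. All proofs are in the Appendix.

## 2 Problem statement and notation

Let $E=\{x_1,\dots,x_N\}$ consist of distinct points of $\mathbb R^L$, with weights $w(x)>0$, and let $d$ be the Euclidean distance. Unweighted instances have $w=1$. We write $[\![a,b]\!]=[a,b]\cap\mathbb Z$.

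A *solution* $(C,X)$ consists of a finite set $C\subset\mathbb R^L$ of centers and a set $X\subset E$ of outliers. For integers $K\geqslant1$ and $M\in[\![0,N]\!]$, PMSSC is:

$$\mathrm{OPT}(K,M)=\min_{|C|\leqslant K,\ |X|\leqslant M}\mathrm{cost}(C,X),\qquad \mathrm{cost}(C,X)=\sum_{x\in E\setminus X}w(x)\,d(x,C)^2 .$$

For a nonempty cluster $p\subset E$ with weighted centroid $\mu_p$, let $f(p)=\sum_{x\in p}w(x)d(x,\mu_p)^2$. Column generation in [9] computes:

$$\mathrm{LP}(K,M)=\min_{y,z\geqslant0}\Big\{\sum_p f(p)z_p\ :\ y_x+\sum_{p\ni x}z_p\geqslant1\ \ \forall x,\quad \sum_xy_x\leqslant M,\quad \sum_pz_p\leqslant K\Big\}.\tag{1}$$

Given a price $\lambda\geqslant0$, the *value* of a solution is $\mathrm{cost}(C,X)+\lambda|X|$. For fixed $C$, the least value is

$$\Phi_\lambda(C)=\sum_{x\in E}\min\big(\lambda,\ w(x)d(x,C)^2\big).$$

It is attained by the *threshold outliers* $\{x: w(x)d(x,C)^2>\lambda\}$. The penalized optimum and the Lagrangian bound are:

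$$\mathrm{PEN}(K,\lambda)=\min_{|C|\leqslant K}\Phi_\lambda(C),\qquad \mathrm{LAG}(K,M)=\max_{\lambda\geqslant0}\big(\mathrm{PEN}(K,\lambda)-\lambda M\big).$$

A solution is *$\eta$-optimal* for $\lambda$ if it has at most $K$ centers and value at most $\mathrm{PEN}(K,\lambda)+\eta$. Two solutions *bracket* $M$ if one has at most $M$ outliers and the other has at least $M$. The following facts are standard.

**Proposition 1.** *The function $\mathrm{LAG}(K,\cdot)$ is the lower convex envelope of $\mathrm{OPT}(K,\cdot)$, and $\mathrm{LP}\leqslant\mathrm{LAG}\leqslant\mathrm{OPT}$. For each $M$, there are $\theta\in[0,1]$ and solutions $(A,X_A)$, $(B,X_B)$, both $0$-optimal for the same price, such that*

$$(1-\theta)|X_A|+\theta|X_B|=M,\qquad(1-\theta)\,\mathrm{cost}(A,X_A)+\theta\,\mathrm{cost}(B,X_B)=\mathrm{LAG}(K,M).$$

The first gap example of [14] can be adapted to the line.

**Proposition 2.** *For each $K\geqslant1$, the ratio $\mathrm{OPT}(K,M)/\mathrm{LAG}(K,M)$ is unbounded over unweighted 1D instances.*

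We define the *cluster gap* $\Delta_L(K)$ as the least integer $c\geqslant0$ such that

$$\mathrm{OPT}(K+c,M)\leqslant\mathrm{LAG}(K,M)$$

for all weighted instances in $\mathbb R^L$ and all $M$. We set $\Delta_\infty(K)=\sup_L\Delta_L(K)$.

## 3 One additional cluster for 1D instances

In this section, $L=1$ and $x_1<\dots<x_N$. We first identify the column generation bound.

**Proposition 3.** *For weighted 1D instances, $\mathrm{LP}(K,M)=\mathrm{LAG}(K,M)$.*

It remains to combine the two solutions of Proposition 1. Following one on the left of a cut and the other on the right gives exactly $M$ outliers for some cut. However, this may require many centers, and it may select the expensive part of each solution. Both difficulties disappear when the centers of the two solutions alternate.

We list a set of at most $K$ centers as a nondecreasing sequence of length $K$, repeating a center if necessary. Two solutions are *interlaced* if, possibly after exchanging them, their centers satisfy

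$$a_1\leqslant b_1\leqslant a_2\leqslant b_2\leqslant\dots\leqslant a_K\leqslant b_K.\tag{2}$$

**Lemma 1.** *Any two $\eta$-optimal solutions for $\lambda$ are the ends of a sequence of $2K+1$ solutions that are $2\eta$-optimal for $\lambda$, in which consecutive solutions are interlaced.*

**Lemma 2.** *Suppose that two interlaced solutions, of values $v$ and $v'$ for $\lambda$, bracket $M$. Then some solution uses at most $K+1$ of their centers, has exactly $M$ outliers, and has value at most $v+v'-\mathrm{PEN}(K,\lambda)$.*

**Proposition 4.** *From two $\eta$-optimal solutions for the same price that bracket $M$, one can compute a solution with at most $K+1$ centers, exactly $M$ outliers and cost at most $\mathrm{LAG}(K,M)+4\eta$. For $K\leqslant N$, this takes $O(N\log N)$ time.*

These three statements create no new center. They remain valid when centers are confined to a finite set $F\subset\mathbb R$ and all optima are taken under this restriction, which we indicate with a subscript $F$.

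**Theorem 1.** *Every weighted 1D instance satisfies, for all $K$ and $M$:*

$$\mathrm{OPT}(K+1,M)\ \leqslant\ \mathrm{LP}(K,M)\ =\ \mathrm{LAG}(K,M)\ \leqslant\ \mathrm{OPT}(K,M).$$

*Moreover, $\Delta_1(K)=1$ for every $K$.*

## 4 Near-linear algorithm for 1D weighted PMSSC

We now suppose that coordinates and weights are integers of absolute value at most $U$, and we fix $\varepsilon\in(0,1]$. Time is counted in arithmetic operations on numbers of $O(\log(NU/\varepsilon))$ bits. If $K+M\geqslant N$, the optimum is zero and is immediate to attain. We thus assume $K+M<N$.

By Proposition 4, it suffices to solve penalized problems. We do so on a discrete set of candidate centers.

**Lemma 3.** *There is an explicit set $F\supset E$ of size $O(N\varepsilon^{-1/2}\log(NU))$ such that $\mathrm{OPT}_F(K,M)\leqslant(1+\varepsilon/2)\,\mathrm{OPT}(K,M)$.*

**Proposition 5.** *For a given $\lambda$, a solution of value $\mathrm{PEN}_F(K,\lambda)$ can be computed in $O(|F|\log^3(NU/\varepsilon))$ time.*

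```
Algorithm 1: K+1 clusters and M outliers for weighted 1D instances

  sort E and build the candidate set F (Lemma 3)
  λ1 := 0;  S1 := any K centers of F, with all points as outliers
  λ2 := least power of 2 above all w(x)(x-c)², for x in E and c in F
  S2 := optimal solution for λ2 (Proposition 5); it has no outlier
  while λ2 - λ1 > ε/(16N)
      λ := (λ1 + λ2)/2;  S := optimal solution for λ (Proposition 5)
      if S has more than M outliers then (λ1,S1) := (λ,S)
      else (λ2,S2) := (λ,S)
  end while
  return the solution of Proposition 4 for S1, S2 and the price λ2
```

**Theorem 2.** *Algorithm 1 returns a solution with at most $K+1$ clusters, exactly $M$ outliers and cost at most $(1+\varepsilon)\,\mathrm{OPT}(K,M)$. It runs in $O(N\varepsilon^{-1/2}\log^5(NU/\varepsilon))$ time, whatever the values of $K$ and $M$.*

## 5 Cluster gap in higher dimensions

For $L\geqslant2$, we use the two solutions of Proposition 1 in different regions and place additional centers along the boundaries. The tool is a simple variant of the Voronoi separator of Bhattiprolu and Har-Peled [4].

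**Lemma 4.** *For each $L\geqslant2$, there are constants $\kappa<1$, $n_0$ and $\gamma$ with the following property. For any set $Q\subset\mathbb R^L$ of $n>n_0$ points, there are a ball $\mathcal B$ and a set $Z$ of at most $\gamma n^{1-1/L}$ points such that:*

- *$\mathcal B$ and its complement each contain at most $\kappa n$ points of $Q$;*
- *$d(x,Z)\leqslant d(x,q)$ whenever $x\in\mathbb R^L$, $q\in Q$, and exactly one of $x,q$ is in $\mathcal B$.*

**Proposition 6.** *For fixed $L\geqslant2$, $\Delta_L(K)=O(K^{1-1/L})$. Furthermore, $\Delta_\infty(K)\leqslant\lceil K/2\rceil+1$.*

To show that the boundary cost is unavoidable, we build an instance with two equally good periodic solutions that do not fit together. Let $\lambda=1/3$ and let $H$ be a large integer. Call the points of $\mathbb Z^L$ *sites*, even or odd according to their coordinate sum. The unweighted periodic set $\mathcal E$ contains:

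- the midpoint of each pair of adjacent sites;
- for each even site, a *group* of $H$ points with $f=\lambda$;
- for each odd site, a group of $H+1$ points with $f=2\lambda$.

Each group is equally spaced on a segment centered at its site and parallel to the first axis. These segments have length $O(H^{-1/2})$.

The *star* of a site consists of its group and the $2L$ adjacent midpoints. The *gain* of a cluster $p$ is $g(p)=\lambda|p|-f(p)$. Odd stars have one more point than even stars, but all stars have the same gain $\sigma=\lambda(H+2L-1)-L/2>0$.

**Lemma 5.** *For each $L$, there are $H$ and $\tau>0$ such that every finite nonempty $p\subset\mathcal E$ other than a star satisfies $g(p)\leqslant\sigma-\tau|p|$.*

An intermediate outlier budget forces a good solution to use stars of both parities. Adjacent stars overlap, so a loss occurs along the whole interface. In unrestricted dimension, a complete bipartite graph replaces the grid.

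**Proposition 7.** *For fixed $L\geqslant2$, $\Delta_L(K)=\Omega(K^{1-1/L})$. Furthermore, $\Delta_\infty(K)\geqslant K/2-O(K^{5/6})$.*

**Theorem 3.** *The cluster gap of PMSSC satisfies:*

- *$\Delta_1(K)=1$;*
- *$\Delta_L(K)=\Theta(K^{1-1/L})$ for each fixed $L\geqslant2$;*
- *$\Delta_\infty(K)=(1/2+o(1))K$.*

*The upper bounds hold for weighted instances, and the lower bounds already hold for unweighted instances.*

## 6 Discussions

### 6.1 Relations with state of the art results

Penalties were used for clustering with outliers by Charikar et al. [5], and solutions with one additional center appear in Chen's work on $K$-median [6]. The closest result to Theorem 1 is due to Krishnaswamy, Li and Sandeep [14]. In general metrics, they round the assignment LP to $K+1$ centers while losing a factor of about $53$ for $K$-means. A $(9+\varepsilon)$-approximation with $K$ centers has recently been obtained [16]. Theorem 3 shows that a bounded number of additional centers achieves factor one against the Lagrangian bound on the line, and in no higher dimension.

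In fixed dimension, $(1+\varepsilon)$-approximations are known with $(1+\varepsilon)K$ centers [10], and in near-linear time with $(1+\varepsilon)M$ outliers [7,8]. On the line, Theorem 2 respects the outlier budget and adds a single center. It is much faster than the algorithms of [9,15], which however are exact and use only $K$ clusters.

Several ingredients are borrowed:

- Proposition 3 uses systematic sampling, a standard rounding on the line; see [13] for LP integrality of $K$-median on paths.
- Lemma 1 and Proposition 5 rely on the Monge structure behind fast 1D clustering [1,12].
- Keeping only two fractional regions in Proposition 6 is a Shapley–Folkman argument, as in classical estimates of duality gaps [3]. Here it is repeated at each level of a separator decomposition.

### 6.2 Consequences for column generation

In 1D, the root bound of Branch & Price is exact precisely when $(M,\mathrm{OPT}(K,M))$ lies on the lower convex envelope of the trade-off curve. Although one gap can be large, the gaps telescope by Theorem 1:

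$$\sum_{k\geqslant K}\big(\mathrm{OPT}(k,M)-\mathrm{LP}(k,M)\big)\leqslant\mathrm{OPT}(K,M).$$

For $L\geqslant2$, the lower bounds of Theorem 3 also apply to the LP bound, since $\mathrm{LP}\leqslant\mathrm{LAG}$. The upper bounds concern $\mathrm{LAG}$ only. Indeed, outside 1D, relaxation (1) can have a gap even for $M=0$ [11], whereas $\mathrm{LAG}$ isolates the loss caused by pricing the outliers.

### 6.3 Extension to partial K-medoids

Partial $K$-medoids is the case $F=E$, because a center declared an outlier can be put back at no cost. Costs are then integers for integer data, and the error $\varepsilon$ disappears.

**Theorem 4.** *The inequalities and the equality displayed in Theorem 1 hold for 1D partial $K$-medoids, with medoid costs in (1). For integer data bounded by $U$, a solution with at most $K+1$ medoids, at most $M$ outliers and cost at most $\mathrm{OPT}_E(K,M)$ can be computed in $O(N\log^4(NU))$ time.*

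## 7 Conclusions and perspectives

Replacing the outlier budget by a price is worth one cluster on the line, a surface term $K^{1-1/L}$ in dimension $L$, and about $K/2$ clusters in general. In 1D, this determines the strength of the extended formulation and leads to a near-linear algorithm.

The leading constant of $\Delta_L(K)$ is open, even in the plane. For $L\geqslant2$, our rounding starts from optimal penalized solutions, so it is not by itself a polynomial algorithm. In 1D, one may ask whether the dependence on $1/\varepsilon$ in Theorem 2 can be made polylogarithmic.

## Appendix: proofs

**Proof of Proposition 1:** Adding outliers never increases the cost. Hence $\mathrm{OPT}(K,m)$ is nonincreasing in $m$ and is attained with exactly $m$ outliers. It follows that $\mathrm{PEN}(K,\lambda)=\min_m(\mathrm{OPT}(K,m)+\lambda m)$.

The point of the lower envelope with abscissa $M$ lies on an edge joining two points of the graph. This edge has slope $-\lambda\leqslant0$, and its line is below the whole graph. Its ends give two $0$-optimal solutions for $\lambda$, and the envelope at $M$ equals $\mathrm{PEN}(K,\lambda)-\lambda M$.

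Choose $\theta$ so that the average number of outliers of these solutions is $M$. For any $\lambda'$, averaging their values shows that $\mathrm{PEN}(K,\lambda')-\lambda'M$ is at most the envelope. The envelope is thus $\mathrm{LAG}(K,M)$. Finally, the same average of their clusters and outliers is feasible for (1), with objective at most $\mathrm{LAG}(K,M)$. $\square$

**Proof of Proposition 2:** Take $K+1$ groups, very far from one another: the set $[\![1,2n]\!]$, one group of $n$ points, and $K-1$ groups of $3n$ points. The last $K$ groups are so tight that their costs sum to at most $1/6$. Let $M=2n-1$.

A cluster of $m$ distinct integers costs at least $(m^3-m)/12$, with equality for consecutive integers. Discard the $n$-point group with coefficient $1/n$, and $[\![1,2n]\!]$ with coefficient $1-1/n$. The average number of outliers is $M$, so

$$\mathrm{LAG}(K,M)\leqslant\frac{4n^2-1}{6}+\frac16=\frac{2n^2}{3}.$$

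No cluster of an optimal solution meets two groups. A whole group is therefore discarded, and only the $n$-point group fits in the budget. Each other group receives one cluster, and at least $n+1$ points of $[\![1,2n]\!]$ are kept. Thus $\mathrm{OPT}(K,M)\geqslant n^3/12$, and the ratio is at least $n/8$. $\square$

**Proof of Proposition 3:** Let $(y,z)$ be feasible for (1), and let $\lambda\geqslant0$. Sort the clusters by $\mu_p$. In this order, place consecutive half-open intervals $J_p$ of lengths $z_p$ in $[0,K)$. For $u$ uniform in $[0,1)$, let

$$C_u=\{\mu_p: J_p\cap(u+\mathbb Z)\neq\emptyset\}.$$

Then $|C_u|\leqslant K$, so $\Phi_\lambda(C_u)\geqslant\mathrm{PEN}(K,\lambda)$, with the convention $d(x,\emptyset)=\infty$.

Fix $x\in E$ and $s\geqslant0$. The clusters with $w(x)(x-\mu_p)^2\leqslant s$ are consecutive, so their intervals form a single interval, of some length $\ell$. This interval misses $u+\mathbb Z$ with probability $\max(0,1-\ell)$. The covering constraint of $x$ gives

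$$\Pr\big[w(x)d(x,C_u)^2>s\big]\leqslant y_x+\sum_{p\ni x:\ w(x)(x-\mu_p)^2>s}z_p .$$

Integrating over $s\in[0,\lambda]$ and summing over $x$, we get $\mathrm{PEN}(K,\lambda)\leqslant\lambda M+\sum_pf(p)z_p$. Hence $\mathrm{LAG}\leqslant\mathrm{LP}$. Proposition 1 gives the reverse inequality. $\square$

**Proof of Lemma 1:** Let $p,q$ be nondecreasing sequences of equal length in $\mathbb R\cup\{\pm\infty\}$, where infinite entries are not counted as centers. Let $p\wedge q$ and $p\vee q$ be their entrywise minimum and maximum. We first show:

$$\Phi_\lambda(p\wedge q)+\Phi_\lambda(p\vee q)\leqslant\Phi_\lambda(p)+\Phi_\lambda(q).\tag{3}$$

The contribution of $x$ to $\Phi_\lambda(C)$ is the measure of the set of $s\in[0,\lambda]$ for which $C$ misses the interval $I=\{c: w(x)(x-c)^2\leqslant s\}$. It thus suffices to check that $I$ is met by at least as many of $p\wedge q,\,p\vee q$ as of $p,\,q$.

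The two pairs have the same entries overall, which settles the case where at most one of $p,q$ meets $I$. Otherwise, $p_i,q_j\in I$, with $i\leqslant j$ by symmetry. Then

$$\min(p_i,q_j)\leqslant\min(p_j,q_j)\leqslant q_j,\qquad p_i\leqslant\max(p_i,q_i)\leqslant\max(p_i,q_j).$$

Both $p\wedge q$ and $p\vee q$ meet $I$, which proves (3).

Let $A,B$ be the center sequences of the given solutions, and put $a_j=+\infty$ for $j>K$. For $r\in[\![0,K]\!]$, define $C^r$ by

$$c^r_i=\min(b_i,a_{i+r}),\qquad i\in[\![1,K]\!].$$

Apply (3) to $A$ followed by $r$ entries $+\infty$, and $B$ preceded by $r$ entries $-\infty$. The finite entries of the minimum form $C^r$, and the maximum has $K$ finite entries. Therefore

$$\Phi_\lambda(C^r)\leqslant\Phi_\lambda(A)+\Phi_\lambda(B)-\mathrm{PEN}(K,\lambda)\leqslant\mathrm{PEN}(K,\lambda)+2\eta.$$

We have $c^r_i\leqslant c^{r+1}_i\leqslant c^r_{i+1}$, so $C^r$ and $C^{r+1}$ are interlaced. These sequences join $C^0=A\wedge B$ to $C^K=B$. Exchanging $A$ and $B$ joins $A\wedge B$ to $A$. Concatenate the two paths, keep the given outliers at the ends, and use threshold outliers elsewhere. $\square$

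**Proof of Lemma 2:** Name the solutions $A$ and $B$ so that (2) holds. Let $i(n)$ be one plus the number of indices $k<K$ with $(a_k+a_{k+1})/2<x_n$, and define $j(n)$ likewise for $B$. Then $a_{i(n)}$ and $b_{j(n)}$ are nearest centers of $x_n$. Both indices are nondecreasing in $n$. The midpoints of $A$ and $B$ alternate by (2), so

$$i(n)-1\leqslant j(n)\leqslant i(n).\tag{4}$$

For $t\in[\![0,N]\!]$, let $S_t$ be the assignment that treats the *left points* $x_1,\dots,x_t$ as $A$ does, and the remaining *right points* as $B$ does. Each point keeps its center or its outlier status. Let $S'_t$ follow $B$ on the left and $A$ on the right. The values of $S_t$ and $S'_t$ sum to $v+v'$.

The number of outliers of $S_t$ changes by at most one when $t$ increases by one. Since the two solutions bracket $M$, we can fix $t$ for which this number is $M$.

We claim that $S_t$ can be realized with $K+1$ centers, and $S'_t$ with $K$ centers, without increasing any distance. This is clear for $t\in\{0,N\}$, so let $0<t<N$.

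Observe that one center can be saved if the last center $c$ listed for the left points and the first center $c'$ listed for the right points satisfy $c'\leqslant c$. Indeed, if $x_t\leqslant(c+c')/2$, all left points are at least as close to $c'$ as to $c$, and we remove $c$ from the list. Otherwise, all right points are at least as close to $c$ as to $c'$, and we remove $c'$.

- $S_t$ uses the list $a_1,\dots,a_{i(t)},b_{j(t+1)},\dots,b_K$, of length $K+1+i(t)-j(t+1)$. By (4), this is at most $K+2$, with equality only if $j(t+1)=i(t)-1$. In that case $b_{j(t+1)}\leqslant a_{i(t)}$, and one center is saved.
- $S'_t$ uses the list $b_1,\dots,b_{j(t)},a_{i(t+1)},\dots,a_K$, of length $K+1+j(t)-i(t+1)$. By (4), this is at most $K+1$, with equality only if $j(t)=i(t+1)$. In that case $a_{i(t+1)}\leqslant b_{j(t)}$, and one center is saved.

This proves the claim. The value of $S'_t$ is therefore at least $\mathrm{PEN}(K,\lambda)$, so that of $S_t$ is at most $v+v'-\mathrm{PEN}(K,\lambda)$. $\square$

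**Proof of Proposition 4:** The ends of the sequence of Lemma 1 bracket $M$. Binary search finds two consecutive terms that bracket $M$, by examining $O(\log(K+1))$ terms in $O(N+K)$ time each. Lemma 2 then gives, in linear time, a solution with $M$ outliers and value at most $\mathrm{PEN}(K,\lambda)+4\eta$. Its cost is at most

$$\mathrm{PEN}(K,\lambda)-\lambda M+4\eta\leqslant\mathrm{LAG}(K,M)+4\eta.\qquad\square$$

**Proof of Theorem 1:** Apply Proposition 4 with $\eta=0$ to the solutions of Proposition 1, and use Proposition 3. This proves the displayed relations and $\Delta_1(K)\leqslant1$. Proposition 2 gives $\Delta_1(K)\geqslant1$. $\square$

**Proof of Lemma 3:** Let $q=\lceil\sqrt{2/\varepsilon}\,\rceil$ and $J=\lceil\log_2(2NU)\rceil$, and set

$$F=\{x+k2^j/q\ :\ x\in E,\ k\in[\![-q,q]\!],\ j\in[\![-J,J]\!]\}.$$

Singleton clusters have their centroid in $F$. Any other cluster $p$ has $f(p)\geqslant1/2$, since the data are integers. Let $W\leqslant NU$ be its total weight and $D=d(\mu_p,E)\leqslant2U$. Then $f(p)\geqslant WD^2$.

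Take the least $j\geqslant-J$ with $2^j\geqslant D$. Some $c\in F$ satisfies $|c-\mu_p|\leqslant2^{j-1}/q$, and using $c$ increases the cost of $p$ by exactly $W(c-\mu_p)^2$. If $j>-J$, the increase is at most $WD^2/q^2$. If $j=-J$, it is at most $1/(2q^2)$. In both cases it is at most $f(p)/q^2\leqslant\varepsilon f(p)/2$. $\square$

**Proof of Proposition 5:** We use the following result of [1], also recalled in [12]. Consider a complete acyclic graph on $n$ ordered vertices, with integer arc lengths $T$ bounded by $W$ and such that

$$T(a,b)+T(a',b')\leqslant T(a,b')+T(a',b)\quad\text{whenever } a<a'<b<b'.\tag{5}$$

A shortest path from the first to the last vertex with a prescribed number of arcs can be found with $O(n\log(nW))$ operations and evaluations of $T$.

Let $\varphi_x(c)=\min(\lambda,w(x)(x-c)^2)$, with $\varphi_x(\pm\infty)=\lambda$. On $F\cup\{\pm\infty\}$, define

$$T(a,b)=\sum_{x\in E:\ a<x\leqslant b}\min(\varphi_x(a),\varphi_x(b)).$$

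A path from $-\infty$ to $+\infty$ with inner vertex set $C$ has length $\Phi_\lambda(C)$. Since $|F|\geqslant K$, we seek a shortest path with $K+1$ arcs. After scaling, the lengths are integers of $O(\log(NU/\varepsilon))$ bits.

We check (5) for each $x$ separately. For $x\in(a,a']$, it follows from $\varphi_x(b)\leqslant\varphi_x(b')$. For $x\in(b,b']$, it follows from $\varphi_x(a')\leqslant\varphi_x(a)$. For $x\in(a',b]$, both inequalities hold, and (5) is the elementary fact

$$\min(\alpha,\beta)+\min(\alpha',\beta')\leqslant\min(\alpha,\beta')+\min(\alpha',\beta)\quad\text{for }\alpha'\leqslant\alpha,\ \beta\leqslant\beta'.$$

To evaluate $T(a,b)$, split the sum at $(a+b)/2$. If one end is infinite, all points go to the other end. Let $\ell_x$ be the least $c\in F$ with $w(x)(x-c)^2\leqslant\lambda$, found by binary search. For $x>a$, the term $\varphi_x(a)$ equals $w(x)(x-a)^2$ if $\ell_x\leqslant a$, and $\lambda$ otherwise.

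The left part of the sum is thus determined by the sums of $1$, $w(x)$, $w(x)x$ and $w(x)x^2$ over the pairs $(x,\ell_x)$ lying in two rectangles. A range tree, built in $O(N\log N)$ time, returns these sums in $O(\log^2N)$ time. The right part is symmetric. $\square$

**Proof of Theorem 2:** Throughout the loop, $S_1$ and $S_2$ are optimal over $F$ for $\lambda_1$ and $\lambda_2$ respectively, and they bracket $M$. At the end, the value of $S_1$ for $\lambda_2$ is at most

$$\mathrm{PEN}_F(K,\lambda_1)+N(\lambda_2-\lambda_1)\leqslant\mathrm{PEN}_F(K,\lambda_2)+\varepsilon/16.$$

By Proposition 4 and Lemma 3, the output costs at most $(1+\varepsilon/2)\mathrm{OPT}(K,M)+\varepsilon/4$. Since $K+M<N$, some cluster of an optimal solution has two points, so $\mathrm{OPT}(K,M)\geqslant1/2$. This gives the cost bound. The loop has $O(\log(NU/\varepsilon))$ iterations, and Proposition 5 gives the running time. $\square$

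**Proof of Lemma 4:** Let $\nu$ balls of radius $1/2$ suffice to cover a ball of radius $2$. Set $n_0=2\nu$ and $\kappa=1-1/(2\nu)$.

Take a smallest closed ball containing at least $n/(2\nu)>1$ points of $Q$, and rescale so that its radius is $1$. By minimality, every ball of radius $1/2$ contains fewer than $n/(2\nu)$ points. The concentric ball of radius $2$ thus contains at most $n/2$ points. Every concentric ball of radius in $[1,2]$ therefore has the first property.

Let $h=n^{-1/L}$. For a uniform radius in $[1,2]$, each point of $Q$ is within distance $h$ of the sphere with probability at most $2h$. Choose $\mathcal B$ with at most $2hn$ such points. Let $Z$ consist of these points, together with $O(h^{1-L})$ points such that every point of the sphere is within distance $h$ of one of them. Then $|Z|=O(n^{1-1/L})$.

Suppose that exactly one of $x,q$ is in $\mathcal B$. If $q\in Z$, there is nothing to prove. Otherwise, the segment $[x,q]$ meets the sphere at a point $s$ with $d(s,Z)\leqslant h<d(s,q)$. Hence $d(x,Z)\leqslant d(x,s)+d(s,q)=d(x,q)$. $\square$

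**Proof of Proposition 6:** Take $(A,X_A)$, $(B,X_B)$ and $\theta$ from Proposition 1. Fix nearest centers $a(x)\in A$ and $b(x)\in B$ for each $x\in E$.

We partition $E$ into cells $E_j$, each carrying a number $t_j\in[0,1]$. A cell is *fractional* if $0<t_j<1$. Let $m(t)$ and $v(t)$ be the total number of outliers and the total cost obtained by counting the points of $E_j$ as in $(A,X_A)$ with coefficient $1-t_j$, and as in $(B,X_B)$ with coefficient $t_j$. If all $t_j$ equal $\theta$, then $m(t)=M$ and $v(t)=\mathrm{LAG}(K,M)$. We use two observations.

(a) *Given an affine function $k(t)$, one can modify the fractional $t_j$ so that at most two remain fractional, keeping $k$ and $m$ unchanged and without increasing $v$.*

Indeed, any three fractional coordinates support a nonzero direction that preserves $k$ and $m$. Follow it, with a sign that does not increase $v$, until a coordinate reaches $0$ or $1$. Then repeat.

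(b) *Suppose that $m(t)=M$. Suppose also that, for all $x\in E_j$, a set $C$ satisfies $d(x,C)\leqslant d(x,A)$ if $t_j<1$, and $d(x,C)\leqslant d(x,B)$ if $t_j>0$. Then $\mathrm{OPT}(|C|,M)\leqslant v(t)$.*

Indeed, let $u_x=(1-t_j)\mathbf 1_{x\notin X_A}+t_j\mathbf 1_{x\notin X_B}$ for $x\in E_j$. These numbers lie in $[0,1]$ and sum to $N-M$, and $\sum_xu_xw(x)d(x,C)^2\leqslant v(t)$. Keeping the $N-M$ cheapest points for $C$ costs at most this sum.

*Unrestricted dimension.* By symmetry, assume $\theta\leqslant1/2$. Take one cell $\{x: b(x)=b\}$ for each $b\in B$, with $t_j=\theta$. Apply (a) with $k(t)=\sum_jt_j\leqslant K/2$. At most $\lceil K/2\rceil+1$ cells then have $t_j>0$. Their centers together with $A$ form a set $C$ satisfying (b).

*Fixed dimension.* Each cell now also owns a set $Q_j$, and these sets partition $A\cup B$. We maintain a set $Z$ such that:

$$\text{for all }x\in E_j\text{ and }q\in\{a(x),b(x)\},\quad q\in Q_j\ \text{ or }\ d(x,Z)\leqslant d(x,q).\tag{6}$$

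Let $k(t)=\sum_j\big((1-t_j)|A\cap Q_j|+t_j|B\cap Q_j|\big)$. Start with a single cell, $t=\theta$ and $Z=\emptyset$, so that $k(t)\leqslant K$.

In each round, apply Lemma 4 to $Q_j$ for every fractional cell with $|Q_j|>n_0$. Split both $E_j$ and $Q_j$ along the ball, give the number $t_j$ to both parts, and add the points provided by the lemma to $Z$. This preserves (6), $k$, $m$ and $v$. Then apply (a).

After $s$ rounds, at most two cells are fractional, and each of them has $|Q_j|\leqslant\max(n_0,2K\kappa^s)$. Stop when all fractional cells have $|Q_j|\leqslant n_0$. Let $C$ consist of $Z$ and, for each cell, of $A\cap Q_j$ if $t_j=0$, of $B\cap Q_j$ if $t_j=1$, and of $Q_j$ otherwise. By (6), observation (b) applies. Finally,

$$|C|\leqslant K+2n_0+2\gamma\sum_{s\geqslant0}(2K\kappa^s)^{1-1/L}=K+O(K^{1-1/L}).\qquad\square$$

**Proof of Lemma 5:** Define $\Gamma(c)=\sum_{x\in\mathcal E}\max(0,\lambda-d(x,c)^2)$. Every cluster satisfies

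$$g(p)=\sum_{x\in p}\big(\lambda-d(x,\mu_p)^2\big)\leqslant\Gamma(\mu_p).$$

As $H\to\infty$, we have $\sigma/H\to\lambda$, and $\Gamma(c)/H$ converges uniformly in $c$ to $\sum_{v\in\mathbb Z^L}\max(0,\lambda-d(v,c)^2)$.

At most two terms of this last sum are positive, because any three sites include two at distance at least $\sqrt2>2\sqrt\lambda$. Two positive terms sum to at most $2\lambda-1/2=1/6$. Hence the limit is at most $\lambda-1/400$ when $d(c,\mathbb Z^L)\geqslant1/20$. For large $H$, we get $\Gamma(c)<\sigma$ for all such $c$.

Suppose now that $d(c,v)<1/20$ for a site $v$. For large $H$, the points of the star $S$ of $v$ are at distance less than $\sqrt\lambda$ from $c$, and all other points are at distance greater than $\sqrt\lambda$. Since the centroid of $S$ is $v$, we have $\Gamma(c)=\sigma-|S|\,d(c,v)^2$.

Fix such an $H$. The two cases show that $g(p)\leqslant\sigma$, with equality only for stars. It remains to make this uniform.

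If $f(p)>2\lambda|p|$, then $g(p)\leqslant\sigma-\lambda|p|$. Otherwise, at least half of the points of $p$ are within distance $2\sqrt\lambda$ of $\mu_p$. This bounds $|p|$, hence $f(p)$, hence the diameter of $p$. There are finitely many such clusters up to the periods of $\mathcal E$, so a suitable $\tau\in(0,\lambda]$ exists. $\square$

**Proof of Proposition 7:** In both parts, we suppose $\mathrm{OPT}(K+c,M)\leqslant\mathrm{LAG}(K,M)$ and bound $c$ from below. We consider an optimal solution for $(K+c,M)$ with exactly $M$ outliers, viewed as $k\leqslant K+c$ disjoint nonempty clusters.

*Fixed dimension.* Implicit constants depend on $L$ only. By Proposition 2, we may assume that $K$ is large. Let $m$ be the largest integer with $K_0:=2^{L-1}m^L\leqslant K$.

Take the sites of the grid $[\![1,2m]\!]^L$, together with $K-K_0$ even sites far from the grid. Let $E\subset\mathcal E$ be the union of their stars. Two stars intersect exactly when their sites are adjacent. Let $h=H+2L$ be the size of an even star, and set

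$$n^*=Kh+K_0/2,\qquad M=N-n^*.$$

The even stars form $K$ disjoint clusters with $Kh$ points. The odd stars and the far stars form $K$ disjoint clusters with $Kh+K_0$ points. Both solutions have total gain $\sigma K$. Averaging them gives $\mathrm{LAG}(K,M)\leqslant\lambda n^*-\sigma K$.

Our solution keeps $n^*$ points, so its total gain is at least $\sigma K$. Let $R$ be the number of points in its clusters that are not stars. Lemma 5 gives $\sigma K\leqslant\sigma k-\tau R$. Hence $k\geqslant K$ and $R=O(c)$.

The number $s$ of star clusters lies between $k-R$ and $k$, so $s=K+O(c)$. The number $s_1$ of odd stars satisfies $hs+s_1+R=n^*$, so $s_1=K_0/2+O(c)$. The number of even stars in the grid is at least $s-s_1-(K-K_0)\geqslant K_0/2-O(c)$. The grid sites of the star clusters thus form an independent set $I$ with at least $K_0/2-O(c)$ sites of each parity.

Divide the grid into $m^L$ cubes of $2^L$ sites. A cube contains at most $2^{L-1}$ sites of $I$. In case of equality these sites form a parity class of the cube, because the cube graph is connected, regular and bipartite. We then call the cube even or odd, and otherwise *deficient*.

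There are at most $K_0-|I|=O(c)$ deficient cubes. Consequently there are at least $m^L/2-O(c)$ cubes of each parity. Either $c=\Omega(m^L)$ and we are done, or both numbers are at least $m^L/4$.

Since $L\geqslant2$, each facet of a cube contains sites of both parities. An even cube and an odd cube therefore cannot be neighbors. Join each even cube to each odd cube by the path of cubes that corrects the coordinates one after another. Every such path contains a deficient cube. A given cube lies on at most $m^{L+1}$ paths during the correction of a given coordinate, hence on at most $Lm^{L+1}$ paths in total. Thus

$$m^{2L}/16\leqslant O(c)\cdot Lm^{L+1},$$

and $c=\Omega(m^{L-1})=\Omega(K^{1-1/L})$.

*Unrestricted dimension.* We may assume $c\leqslant K$. Now let $h=\lceil K^{2/3}\rceil$ and $\lambda=5/4$. Take orthonormal vectors $u_1,\dots,u_K,v_1,\dots,v_K$, called *hubs*. The set $E$ consists of:

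- the $K^2$ points $u_i+v_j$;
- for each $i$, $h$ points $u_i+e$;
- for each $j$, $h^2$ points $v_j+\sqrt{\lambda-1/(4h)}\;e$.

Here $e$ is a new unit vector for each point, orthogonal to all the other vectors. A point is *on* a hub if the hub appears in its expression. The squared distance from $x$ to such a hub is $\|x\|^2-1=\lambda-\gamma_x/4$, where $\gamma_x=1$ for the first two types and $\gamma_x=1/h$ for the third.

Using the $u_i$ as centers and keeping the points on them retains $K^2+Kh$ points. Doing the same with the $v_j$ retains $K^2+Kh^2$ points. In both cases, the $\gamma_x$ of the retained points sum to $K^2+Kh$. Set $n^*=K^2+K(h+h^2)/2$ and $M=N-n^*$. Averaging gives

$$\mathrm{LAG}(K,M)\leqslant\lambda n^*-(K^2+Kh)/4.\tag{7}$$

Consider a cluster $S$ of $n$ points. Select a hub carrying the largest number $D$ of its points. Call these points *regular*, and let $r=n-D$. Let $\Pi$ be the number of ordered pairs of distinct points of $S$ that share a hub. Such pairs have inner product $1$, and all other pairs of distinct points have inner product $0$. Since $\|x\|^2\leqslant3$,

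$$f(S)=\sum_{x\in S}\|x\|^2-\frac1n\Big\|\sum_{x\in S}x\Big\|^2\geqslant\sum_{x\in S}(\lambda-\gamma_x/4)+n-\frac{\Pi}{n}-3.$$

Each point is on at most two hubs, so $\Pi\leqslant2Dn$. A non-regular point shares a hub with at most one regular point, so $\Pi\leqslant D^2+r^2+2r$. Using the first bound when $D\leqslant n/4$ and the second otherwise, we get $n-\Pi/n\geqslant r/2-2$. As $\gamma_x\leqslant1$, it follows that

$$4\big(\lambda n-f(S)\big)\leqslant\sum_{x\in S\text{ regular}}\gamma_x-r+20.\tag{8}$$

Let $\alpha$ and $\beta$ be the numbers of distinct hubs $u_i$ and $v_j$ selected by the clusters of our solution, so that $\alpha+\beta\leqslant K+c$. Let $R$ be the total number of non-regular points. Regular points of the three types contribute at most $K^2-(K-\alpha)(K-\beta)$, $\alpha h$ and $n^*/h$, respectively, to the sum of the $\gamma_x$. Summing (8) over at most $2K$ clusters and using (7), we obtain

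$$(K-\alpha)(K-\beta)+R\leqslant(\alpha-K/2)h+K^2/h+41K.$$

The left side is nonnegative, so $\alpha\geqslant K/2-O(K^{2/3})$. The right side is $O(K^{5/3})$, so $\max(\alpha,\beta)\geqslant K-O(K^{5/6})$ and $R=O(K^{5/3})$.

Counting the retained points gives $n^*\leqslant K^2+Kh+\beta h^2+R$, so $\beta\geqslant K/2-O(K^{1/3})$. Altogether,

$$K+c\geqslant\max(\alpha,\beta)+\min(\alpha,\beta)\geqslant3K/2-O(K^{5/6}).\qquad\square$$

**Proof of Theorem 3:** Combine Theorem 1 with Propositions 6 and 7. The instances in the proofs of Propositions 2 and 7 are unweighted. $\square$

**Proof of Theorem 4:** Proposition 1 holds with $F=E$. For the inequality $\mathrm{LP}\leqslant\mathrm{LAG}$, first remove the centers from the outlier sets, so that each center belongs to its own cluster. The proof of Proposition 3 holds with $\mu_p$ a medoid of $p$, and Proposition 4 holds with $F=E$. This gives the relations of Theorem 1.

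Run Algorithm 1 with $F=E$ and $\varepsilon=1$. Its output costs at most $\mathrm{OPT}_E(K,M)+1/4$. Both the output cost and $\mathrm{OPT}_E(K,M)$ are integers, so the term $1/4$ can be dropped. There are $O(\log(NU))$ iterations, each taking $O(N\log^3(NU))$ time. $\square$
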